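# Safe Stabilization of Stochastic Time-Delay Systems: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits the sliding mode theorem of Pan, Ren and Sun on the safe stabilization of stochastic time-delay systems. That theorem cannot be proved at its intended strength. Its printed hypotheses are contradictory, and it is false after either of two natural repairs. We give a short proof of a corrected version. Under transversality, a strict boundary condition and standard regularity, a modified controller is almost surely safe up to any explosion time. Under further conditions on the noise and the sliding dynamics, it also prevents explosion and stabilizes the origin from a sublevel set of initial states. The proof rests on one elementary martingale lemma, which also yields those authors' separate stabilization and safety theorems. As in their work, closed-loop solutions are assumed to exist.

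**Index Terms**—Control barrier functionals, Krasovskii approach, martingales, sliding mode control, stochastic time-delay systems.

## I. Introduction

A controlled vehicle or robot has to approach its target without leaving a set of admissible states. Control Lyapunov functions certify the first requirement [2], and control barrier functions certify the second. With noise and delays, both certificates become functionals of a random history, and safety must be established path by path.

For deterministic time-delay systems, the two certificates were merged through a sliding surface in [3]. Pan, Ren and Sun [1] extended this design to Itô systems. They state a stabilization theorem, a safety theorem, and a main theorem which combines the two objectives. Their arguments invoke external stability theorems, a comparison principle and tail bounds. Without delays, almost sure safety is proved in [4] through Tanaka's formula and local times, and in [5] through a nonexplosion criterion for proper barrier functions. It is also known, for deterministic systems, that Lyapunov and barrier conditions can be incompatible [6], and that enforcing a constraint can make an internal state diverge [7].

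In this paper we look for the simplest route to the main theorem [1, Thm. 3]. Taken literally, it is vacuously true. Once the contradiction in its hypotheses is removed, it is false, so we prove a corrected statement instead. The contributions are the following.

1. We give a planar counterexample in which no input achieves both objectives, and in which the controller of [1] reaches the boundary with positive probability (Proposition 1).
2. We correct the Itô term of the controller and add one term to its gain. Transversality, a strict boundary condition and local boundedness of the noise then give safety up to explosion. An additional assumption on the noise and the sliding dynamics gives stabilization (Theorem 3).
3. We derive this result, together with [1, Thms. 1 and 2], from one lemma whose proof only stops a bounded martingale. No stability theorem, comparison principle or local time is used.

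Section II fixes the setting and proves the lemma. Section III treats each objective separately, and Section IV treats them together. Section V gives an example, and Section VI concludes.

## II. Preliminaries

Fix $\Delta>0$. Let $\mathcal{PC}$ be the space of right-continuous, piecewise continuous maps $[-\Delta,0]\to\mathbb R^n$, with supremum norm $\|\cdot\|$. We write $x_t(\theta):=x(t+\theta)$, $a^+:=\max\{a,0\}$ and $s\wedge t:=\min\{s,t\}$. Gradients are row vectors. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

### A. Stochastic Time-Delay Control Systems

The system is
$$dx(t)=(f(x_t)+g(x_t)u)\,dt+\rho(x_t)\,dw(t),\qquad x_0=\xi. \tag{1}$$
Here $u\in\mathbb R^m$, $w$ is a Brownian motion for a filtration $\{\mathfrak F_t\}$ satisfying the usual conditions, and $\xi$ is $\mathfrak F_0$-measurable with $\mathbf E\|\xi\|<\infty$. The coefficients are Lipschitz on bounded sets, with $f(0)=0$ and $\rho(0)=0$. The further condition $g(0)=0$ of [1] is allowed but not required.

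For a continuously differentiable $h:\mathcal{PC}\to\mathbb R$, put $\mathbb S:=\{h\ge0\}$, $\mathrm{Int}(\mathbb S):=\{h>0\}$ and $\partial\mathbb S:=\{h=0\}$.

We make explicit three conventions on which [1] also relies.

*Functionals.* We call $W(\phi)=W_1(\phi(0))+W_2(\phi)$ *separable* if $W_1$ is $C^2$, both $W_2$ and its derivative $D^+W_2$ along solutions are continuous functionals, and $dW_2(x_t)=D^+W_2(x_t)\,dt$. Itô's formula then gives $dW=\mathcal AW\,dt+\nabla W_1\rho\,dw$, where
$$\mathcal AW:=\nabla W_1(f+gu)+\tfrac12\mathrm{tr}[\rho^\top\nabla^2W_1\rho]+D^+W_2 .$$
We write $\mathcal A_0W$ for its value at $u=0$.

*Paths.* The map $t\mapsto h(x_t)$ is continuous whenever $x$ is continuous for $t\ge0$. This is automatic if $\xi$ is continuous.

*Solutions.* Each feedback below is defined on a set $\{\mu>0\}$, where the functional $\mu$ will be specified. A solution lives in this set on $[0,\tau)$, where $\tau=\lim_j\tau_j$ and
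$$\tau_j:=j\wedge\inf\{t\ge0:|x(t)|\ge j\text{ or }\mu(x_t)\le1/j\}<\tau .$$
Such a solution exists if the closed-loop coefficients are Lipschitz on each set $\{\|\phi\|\le j,\ \mu\ge1/j\}$. Otherwise we assume existence. The results hold for every solution.

If $\tau<\infty$, then either $x$ is unbounded, which we call *explosion*, or the *exit event*
$$\mathcal E:=\{\tau<\infty,\ x\text{ is bounded on }[0,\tau)\}$$
occurs. On $\mathcal E$ we have $\inf_{t<\tau}\mu(x_t)=0$.

**Definition 1.** The closed loop is *stochastically globally asymptotically stable (SGAS)* on $\Xi\subset\mathcal{PC}$ if, for each $\varepsilon\in(0,1)$, there is $\beta\in\mathcal{KL}$ such that every solution with $\xi\in\Xi$ has $\tau=\infty$ almost surely (a.s.) and
$$\mathbf P\{|x(t)|\le\beta(\mathbf E\|\xi\|,t)\}\ge1-\varepsilon,\qquad t\ge0 .$$
If $\{\mu>0\}\subset\mathrm{Int}(\mathbb S)$, the closed loop is *safe* when $\mathbf P(\mathcal E)=0$.

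In [1], solutions are taken not to explode. In that case a safe solution a.s. stays in $\mathrm{Int}(\mathbb S)$ for all time. This implies the stochastic forward invariance of [1], which amounts to $\mathbf P\{x_t\in\mathbb S\}=1$ for each $t$.

### B. A Martingale Lemma

For $\gamma\in\mathcal K$ and $r,t\ge0$, let $\delta_\gamma(r,t)$ be the unique solution $d\ge0$ of
$$d+t\gamma(d)=r .$$
It is continuous, increasing in $r$ and nonincreasing in $t$. Since $\gamma(d)\le r/t$, we have $\delta_\gamma\in\mathcal{KL}$.

**Lemma 1.** Let $Z(t)=Z(0)+\int_0^ta\,ds+M(t)\ge0$ on $[0,\tau)$, where $M(0)=0$ and each $M(\cdot\wedge\tau_j)$ is a continuous local martingale. Fix $\gamma\in\mathcal K$ and $\varepsilon\in(0,1)$. Let $A$ be the event that $a\le-\gamma(Z)$ almost everywhere on $[0,\tau)$.

(i) $Z$ is a.s. bounded on the event $\{\int_0^\tau a^+ds<\infty\}$.

(ii) For all $r,t\ge0$,
$$\mathbf P\{A,\ Z(0)\le r,\ Z(s)>\delta_\gamma(r/\varepsilon,t)/\varepsilon\text{ for some }s\in[t,\tau)\}\le2\varepsilon .$$

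(iii) Suppose $\alpha_1(|x(s)|)\le Z(s)$ on $[0,\tau)$ and $Z(0)\le\alpha_2(\|\xi\|)$, with $\alpha_1,\alpha_2\in\mathcal K_\infty$. Define $\beta\in\mathcal{KL}$ by $\beta(v,t):=\alpha_1^{-1}\big(\delta_\gamma(\alpha_2(v/\varepsilon)/\varepsilon,t)/\varepsilon\big)$. Then, for all $t\ge0$,
$$\mathbf P\{A,\ |x(s)|>\beta(\mathbf E\|\xi\|,t)\text{ for some }s\in[t,\tau)\}\le3\varepsilon .$$

*Proof:* We first show that, for $r\ge0$ and $c>0$,
$$\mathbf P\Big\{r+M\ge0\text{ on }[0,\tau),\ \sup_{[0,\tau)}(r+M)>c\Big\}\le r/c. \tag{2}$$
We may assume $r<c$. Stop $r+M$ at $\tau_j$ or on leaving $[0,c]$, whichever comes first. This gives a bounded nonnegative martingale with mean $r$, so it ends at $c$ with probability at most $r/c$. On the event in (2), it ends at $c$ for all large $j$. This proves (2).

(i) On the given event, $0\le Z\le r+M$ for some integer $r$. Let $c\to\infty$ in (2) and take the union over $r$.

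(ii) On $A\cap\{Z(0)\le r\}$,
$$0\le Z(s)+\int_0^s\gamma(Z)\le r+M(s),\qquad s<\tau .$$
If $r=0$, then (2) gives $Z\equiv0$ a.s. there. Otherwise, let $d:=\delta_\gamma(r/\varepsilon,t)>0$ and let $\sigma$ be the first time at which $Z\le d$. Split the event in (ii) into two cases.

If $\sigma>t$, then $r+M(t)>d+t\gamma(d)=r/\varepsilon$. If $\sigma\le t$, the process $d+M(s)-M(s\wedge\sigma)$ equals $d$ before $\sigma$ and dominates $Z$ afterwards, so it stays nonnegative and exceeds $d/\varepsilon$. By (2), each case has probability at most $\varepsilon$.

(iii) Apply (ii) with $r=\alpha_2(\mathbf E\|\xi\|/\varepsilon)$. By Markov's inequality, $\mathbf P\{Z(0)>r\}\le\varepsilon$. ∎

The ideas in this lemma are classical. Inequality (2) is a form of Ville's inequality [8]. Item (i) is a version of McKean's argument; see [9, Sec. 4.1]. Item (ii) makes explicit the usual argument of entering a small sublevel set and then remaining near it [10].

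## III. Stochastic Control Functionals

### A. Stochastic Control Lyapunov-Krasovskii Functional

**Definition 2** ([1]). A separable $V$ with $V_1,V_2\ge0$ is a *stochastic control Lyapunov-Krasovskii functional (SCLKF)* if there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ and $\gamma_1\in\mathcal K$ such that $\alpha_1(|\phi(0)|)\le V(\phi)\le\alpha_2(\|\phi\|)$ for all $\phi$, and $\inf_u\mathcal AV<-\gamma_1(V)$ for $\phi\ne0$. The *small control property* holds if, for each $\varepsilon>0$, the strict inequality is achieved with $|u|<\varepsilon$ at all sufficiently small $\phi\neq0$.

Put $\mathfrak p:=\mathcal A_0V+\gamma_1(V)$ and $\mathfrak q:=\nabla V_1g$. For $\lambda>0$, Sontag's formula [2] is
$$u=-\frac{\mathfrak p+\sqrt{\mathfrak p^2+\lambda|\mathfrak q|^4}}{|\mathfrak q|^2}\,\mathfrak q^\top\ \text{ if }\mathfrak q\ne0,\qquad u=0\ \text{ if }\mathfrak q=0. \tag{3}$$
Here $\mu\equiv1$, so $\mathcal E$ is empty.

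**Theorem 1** (cf. [1, Thm. 1]). If $V$ is an SCLKF, then (3) makes (1) SGAS on $\mathcal{PC}$. Under the small control property, (3) is continuous.

*Proof:* We have $\mathcal AV+\gamma_1(V)=\mathfrak p+\mathfrak qu$. This equals $-\sqrt{\mathfrak p^2+\lambda|\mathfrak q|^4}$ if $\mathfrak q\ne0$, equals $\mathfrak p<0$ if $\mathfrak q=0$ and $\phi\ne0$, and vanishes at $\phi=0$. Hence Lemma 1 applies to $Z=V(x_t)$ with $\mathbf P(A)=1$. Item (i) excludes explosion, and item (iii) gives SGAS.

Where $\mathfrak q\neq0$, the controller is continuous and
$$|u|\le2\mathfrak p^+/|\mathfrak q|+\sqrt\lambda\,|\mathfrak q| .$$
Consider a zero of $\mathfrak q$. If it is not the origin, then $\mathfrak p^+=0$ nearby. If it is the origin, the small control property gives $\mathfrak p^+\le\varepsilon|\mathfrak q|$ nearby, for any $\varepsilon>0$. In both cases $u\to0$. ∎

### B. Stochastic Control Barrier-Krasovskii Functional

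**Definition 3** ([1]). A separable $B$ on $\mathrm{Int}(\mathbb S)$ is a *stochastic control barrier-Krasovskii functional (SCBKF)* if there are $\alpha_1,\alpha_2,\gamma_2\in\mathcal K$ such that $\alpha_1(h)\le1/B\le\alpha_2(h)$, and $\inf_u\mathcal AB<\gamma_2(h)$ for $\phi\ne0$.

In this subsection $\mu=h$.

**Theorem 2** (cf. [1, Thm. 2]). Let $B$ be an SCBKF, and let a feedback $u$ satisfy $\mathcal AB\le\gamma_2(h)$ on $\mathrm{Int}(\mathbb S)$. Suppose that $u$ is Lipschitz, as in [1], or that $h$ is bounded on bounded sets. Then the closed loop is safe for every $\xi\in\mathrm{Int}(\mathbb S)$.

*Proof:* On $\mathcal E$, the process $h(x_t)$ is a.s. bounded. In the second case this is immediate. In the first, the coefficients are bounded along the path, so $x$ and $h(x_t)$ extend continuously to $[0,\tau]$.

Thus the drift of $B$ is bounded above on $\mathcal E$, and $B$ is a.s. bounded there by Lemma 1(i). But $B\ge1/\alpha_2(h)$ is unbounded on $\mathcal E$. Hence $\mathbf P(\mathcal E)=0$. ∎

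## IV. Sliding Mode-Based Controller Design

Let $V$ and $B$ be separable, and let $U:=\psi(V,B)$ on $\mathrm{Int}(\mathbb S)$, with $\psi$ of class $C^2$. Put
$$\mathbf H:=\psi_V\nabla V_1+\psi_B\nabla B_1,\qquad \mathbf F:=\mathbf Hf,\qquad\mathbf G:=\mathbf Hg,\qquad\Sigma:=\mathbf H\rho .$$
With $\Sigma_V:=\nabla V_1\rho$ and $\Sigma_B:=\nabla B_1\rho$, Itô's formula gives
$$dU=(\mathbf F+\mathbf Gu+\mathbf L)\,dt+\Sigma\,dw, \tag{4}$$
where
$$\begin{aligned}\mathbf L:={}&\psi_VD^+V_2+\psi_BD^+B_2+\tfrac12\mathrm{tr}[\rho^\top(\psi_V\nabla^2V_1+\psi_B\nabla^2B_1)\rho]\\&+\tfrac12\psi_{VV}|\Sigma_V|^2+\psi_{VB}\Sigma_V\Sigma_B^\top+\tfrac12\psi_{BB}|\Sigma_B|^2 .\end{aligned}$$
We consider controllers of the form
$$u=-\frac{\mathbf F+\mathbf L+\mathbf K}{|\mathbf G|^2}\,\mathbf G^\top . \tag{5}$$
For constants $\mathsf K,\varpi>0$, let $k(s):=\mathsf Ks/(|s|+\varpi)$.

The term $\mathbf H\mathbf J_2\mathbf H^\top$ in [1, (19)] equals $\mathbf F$. Hence the controller of [1] is (5) with $\mathbf K=k(U)$ and with $\mathbf L$ replaced by
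$$\mathbf L_0:=\psi_VD^+V_2+\psi_BD^+B_2+\tfrac12\mathrm{tr}[\rho^\top(\nabla^2V_1+\nabla^2B_1)\rho].$$
For deterministic $\xi\in\mathrm{Int}(\mathbb S)$, [1, Thm. 3] asserts that this controller achieves both objectives under the following hypotheses.

- **(H1)** $g(0)=0$, a standing assumption of [1].
- **(H2)** $V$ is an SCLKF, $B$ is an SCBKF, and $U$ extends to a $C^1$ functional on $\mathcal{PC}$.
- **(H3)** $\mathbf G(\phi)\ne0$ for every $\phi\in\mathcal{PC}$.
- **(H4)** $|U(\phi)|\ge|U(\xi)|$ and $U(\phi)\ne0$ for every $\phi\in\partial\mathbb S$.

Since $\mathbf G(0)=\mathbf H(0)g(0)$, (H1) contradicts (H3). The natural repairs are to drop (H1), or to require (H3) only for $\phi\ne0$. Neither suffices.

**Proposition 1.** Let $x=(y,z)$, and consider
$$dy=u\,dt+\tfrac14y\,dw,\qquad dz=(y+z)\,dt,\qquad h=1+y,\qquad\xi\equiv(-\tfrac12,2). \tag{6}$$
There are $V$, $B$ and a smooth $\psi$ satisfying (H2)–(H4) such that:

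(i) no input achieves both safety and stabilization;

(ii) for all $\mathsf K,\varpi>0$, the controller (5) on $\mathrm{Int}(\mathbb S)$ with $\mathbf K=k(U)$, using either $\mathbf L_0$ or $\mathbf L$, gives $\mathbf P(\mathcal E)\ge2^{-1-32\mathsf K/\varpi}$.

The same conclusions hold when $g$ is multiplied by $\|\phi\|$. In that case (H1), (H2) and (H4) hold, and (H3) holds for $\phi\ne0$.

*Proof:* Take
$$V_1:=z^2+(y+2z)^2,\qquad V_2(\phi):=\int_{-\Delta}^0e^\theta V_1(\phi(\theta))\,d\theta .$$
The required bounds on $V$ hold, and $D^+V_2\le V_1-V_2$. If $y+2z\ne0$, then $\inf_u\mathcal AV=-\infty$. If $y=-2z$, then $V_1=z^2$ and
$$\mathcal AV\le-2z^2+\tfrac14z^2+V_1-V_2\le-\tfrac34V .$$
Since $V>0$ for $\phi\ne0$, it is an SCLKF with $\gamma_1(s)=s/2$. The functional $B=B_1:=1/(1+y)$ is an SCBKF because $\nabla B_1g\neq0$.

Let $\psi$ depend only on $B$, be smooth on $\mathbb R$ with negative derivative, and equal $1/B-1$ for $B\ge1/2$. Then $U=y$ for $-1<y\le1$, and we extend $U$ by $y$ for $y\le-1$. We have $\mathbf G=\partial U/\partial y>0$ everywhere, $|U|=1$ on $\partial\mathbb S$, and $|U(\xi)|=1/2$. Thus (H2)–(H4) hold.

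(i) Suppose $y(t)\ge-1$ a.s. for each $t$. By continuity, this holds a.s. for all $t$ simultaneously. Then $\dot z\ge z-1$, so $z(t)\ge1+e^t$, which rules out SGAS.

(ii) Put $Y:=-y$. For $|Y|<1$ we have $\mathbf F=0$, $\mathbf L=0$ and $\mathbf L_0=Y^2(1+h^{-3})/16\ge0$. Hence
$$dY=(\ell-k(Y))\,dt+\tfrac14Y\,dw,\qquad\ell\in\{0,\mathbf L_0\}.$$
Both coefficients are locally bounded multiples of $Y$, so $Y$ stays positive. By Itô's formula,
$$0>\ln Y(t)\ge-\ln2-\nu t+\tfrac14w(t),\qquad t<\tau,$$
where $\nu:=\mathsf K/\varpi+1/32$. So $\tau<\infty$ whenever the right side reaches zero. The standard hitting formula $\mathbf P\{\sup_t(w(t)/4-\nu t)\ge c\}=e^{-32\nu c}$, $c>0$, shows that this has probability $2^{-32\nu}$. Since $y$ is bounded and $\dot z=y+z$, there is no explosion, and (ii) follows.

Finally, multiplying $g$ by $\|\phi\|$ only rescales the input at each $\phi\ne0$. It changes neither the infima above nor the closed loop there. ∎

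One could read [1, Defs. 3, 4 and 8] as also requiring $B_1$ to be positive definite. The example in [1] does not meet that requirement. It would also force $\mathbf H(0)=0$, contradicting (H3) once more.

The counterexample exposes two separate gaps. Item (i) is a non-minimum phase obstruction, as in [7]: convergence of $U$ does not control the motion along $\{U=0\}$. Item (ii) occurs because a bound on $\mathbf E[U^2]$ does not confine individual paths. Moreover, the derivative of $\frac12\mathbf E[U^2]$ in [1, (18)] omits $\frac12\mathbf E|\Sigma|^2$.

We now state the correction. Since $B$ is defined only on $\mathrm{Int}(\mathbb S)$, we read the boundary values of $U$ as limits. Let $b\in(0,\infty]$ satisfy
$$\liminf_i|U(\phi_i)|\ge b\quad\text{for every bounded sequence }\phi_i\in\mathrm{Int}(\mathbb S)\text{ with }h(\phi_i)\to0. \tag{7}$$
Then $|U(\xi)|<b$ is a strict version of (H4). Take $\mu:=\min\{h,b-|U|\}$, and put
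$$\mathbb D:=\{\phi\in\mathrm{Int}(\mathbb S):|U(\phi)|<b\},\qquad\mathbb D_j:=\{\phi\in\mathbb D:\|\phi\|\le j,\ h(\phi)\ge1/j\}.$$
On $\mathbb D$ we use (5) with the gain
$$\mathbf K:=k(U)+\frac{|\Sigma|^2\,U}{b^2-U^2}. \tag{8}$$
The second term is zero if $b=\infty$ or $\Sigma=0$, and then (8) is the gain of [1]. Similar terms, a noise variance divided by a distance to the boundary, appear in [4, Cor. 11] and [5]. Gains that diverge at the edge of a band are used for deterministic sliding modes in [11].

**Assumption 1.** $\Sigma$ is bounded on each $\mathbb D_j$. Moreover, $\mathbf G\neq0$ on $\mathbb D$, except possibly at states where $\mathbf F+\mathbf L+\mathbf K=0$. We set $u:=0$ where $\mathbf G=0$.

The exception permits $g(0)=0$ when $U(0)=0$. The next assumption is not needed for safety.

**Assumption 2.**

(a) Either $U\ge0$ on $\mathbb D$, or there are constants $c_j$ with $|\Sigma|\le c_j|U|$ on each $\mathbb D_j$.

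(b) We have $0\in\mathrm{Int}(\mathbb S)$ and $U(0)=0$. There are a separable $W\ge0$, functions $\alpha_1,\alpha_2\in\mathcal K_\infty$ and $\gamma\in\mathcal K$, and a locally Lipschitz $\chi:[0,\infty)\to[0,\infty)$ with $\chi(0)=0$, such that on $\mathbb D$, in closed loop,
$$\alpha_1(|\phi(0)|)\le W+|U|,\qquad W\le\alpha_2(\|\phi\|),\qquad\mathcal AW\le-\gamma(W)+\chi(|U|).$$

Item (a) prevents the noise from carrying the state across the sliding surface. Item (b) is a minimum phase condition. By Proposition 1(i), it cannot simply be omitted.

**Theorem 3.** Suppose that (7) and Assumption 1 hold. Fix $0<R<b$, and let $\xi\in\Xi_R:=\{\phi\in\mathrm{Int}(\mathbb S):|U(\phi)|\le R\}$. Under the controller (5), (8):

(i) the closed loop is safe;

(ii) if Assumption 2(a) holds, then $U(x_t)\to0$ a.s. on $\{\tau=\infty\}$;

(iii) if Assumptions 2(a) and 2(b) hold, then the closed loop is SGAS on $\Xi_R$, and a.s. $x_t\in\mathrm{Int}(\mathbb S)$ for all $t\ge0$.

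*Proof:* By (4) and (5), $dU=-\mathbf K\,dt+\Sigma\,dw$.

(i) Let $\Theta(s):=b\,\mathrm{artanh}(s/b)$, or $\Theta(s):=s$ if $b=\infty$, and put $N:=\Theta(U)$. Since $\frac12\Theta''(s)=\Theta'(s)s/(b^2-s^2)$, the second term of (8) cancels the Itô term:
$$dN=\Theta'(U)\big(-k(U)\,dt+\Sigma\,dw\big).$$
Let $q(s):=|s|$ for $|s|\ge1$, and $q(s):=(3+6s^2-s^4)/8$ otherwise. This function is positive, even, convex and $C^2$. Because $q'(N)k(U)\ge0$, the drift of $q(N)$ is at most $C|\Sigma|^2\mathbf 1_{\{|N|\le1\}}$ for a constant $C$.

On $\mathcal E$ the path is bounded, so by (7) its states with $|N|\le1$ lie in a single $\mathbb D_j$. The drift is therefore bounded above, and Lemma 1(i) shows that $N$ is a.s. bounded on $\mathcal E$. Then $\sup|U|<b$, and (7) gives $\inf h>0$. But $\inf\mu=0$ on $\mathcal E$, so $\mathbf P(\mathcal E)=0$.

(ii) The process $U(x_t)$ does not change sign. This is clear if $U\ge0$. In the other case, $dU=U(a\,dt+\eta\,dw)$ with $a$ and $\eta$ locally bounded on $[0,\tau)$, so $U(x_t)$ is $U(\xi)$ times an exponential. Hence $Y:=|U(x_t)|$ is an Itô process with drift at most $-k(Y)$. Lemma 1(ii) gives
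$$\mathbf P\{Y(s)>\delta_k(R/\varepsilon,t)/\varepsilon\text{ for some }s\in[t,\tau)\}\le2\varepsilon .$$
Let $t\to\infty$ and then $\varepsilon\to0$.

(iii) Fix $\varepsilon\in(0,1)$. By (2), the event $A_\varepsilon:=\{\sup Y\le R/\varepsilon\}$ has probability at least $1-\varepsilon$. Choose $c\ge0$ with $\chi\le ck$ on $[0,R/\varepsilon]$, and put $Z:=W+(c+1)Y$. On $A_\varepsilon$, the drift of $Z$ is at most
$$-\gamma(W)-k(Y)\le-\tilde\gamma(Z),\qquad\tilde\gamma(s):=\min\Big\{\gamma\Big(\frac s2\Big),\,k\Big(\frac s{2c+2}\Big)\Big\}.$$
Since $\alpha_1(|x|)\le Z$, Lemma 1(i) excludes explosion on $A_\varepsilon$. As $\varepsilon$ is arbitrary and $\mathbf P(\mathcal E)=0$, we get $\tau=\infty$ a.s.

On $\Xi_R$, the functional $|U|$ is bounded and tends to zero as $\|\phi\|\to0$. Hence $Z(0)\le\alpha_3(\|\xi\|)$ for some $\alpha_3\in\mathcal K_\infty$ independent of $\xi$. Lemma 1(iii) now gives the SGAS estimate with failure probability at most $4\varepsilon$. Replace $\varepsilon$ by $\varepsilon/4$. ∎

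Theorem 3 covers a version of the additive construction in [1, Prop. 1]. Let $V$ be an SCLKF, $B$ an SCBKF and $0\in\mathrm{Int}(\mathbb S)$. Take $U=\psi_1(V)+\psi_2(B)$ with $C^2$ functions $\psi_1\in\mathcal K_\infty$ and $\psi_2\ge0$, where $\psi_2(B(0))=0$ and $\psi_2(s)\to\infty$ as $s\to\infty$. Then (7) holds with $b=\infty$, and Assumption 2 holds with $W=0$ and $\chi=0$. Under Assumption 1, the controller (5) with the original gain $k(U)$ therefore achieves both objectives on each $\Xi_R$.

## V. Illustrative Example

We keep $h$, $B$ and $U$ from Proposition 1, and replace the second equation of (6) by a stable one with a delay:
$$dy=u\,dt+\tfrac14y\,dw,\qquad dz=(-z(t)+y(t-\Delta))\,dt .$$
Condition (7) holds with $b=1$, and $\mathbb D=\{|y|<1\}$. On $\mathbb D$ we have $U=y$, $\mathbf G=1$, $\mathbf F=\mathbf L=0$ and $\Sigma=y/4$. Thus Assumptions 1 and 2(a) hold, and the controller is
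$$u=-\frac{\mathsf Ky}{|y|+\varpi}-\frac{y^3}{16(1-y^2)} .$$
It is locally Lipschitz in $y\in(-1,1)$, so solutions exist.

For $W(x_t):=z(t)^2+\int_{-\Delta}^0e^{\theta+\Delta}y(t+\theta)^2d\theta$, direct differentiation gives
$$\mathcal AW=-W-(z(t)-y(t-\Delta))^2+e^\Delta y(t)^2 .$$
Also $|\phi(0)|^2\le W+|U|$ and $W\le e^\Delta\|\phi\|^2$ on $\mathbb D$. Hence Assumption 2(b) holds with $\gamma(s)=s$ and $\chi(s)=e^\Delta s^2$.

By Theorem 3, for every delay and every $R\in(0,1)$, the closed loop is safe and SGAS on $\{|y(0)|\le R\}$. If the cubic term is removed, the $y$-equation is the one in Proposition 1(ii), and the boundary is reached from $y(0)=-1/2$ with positive probability.

## VI. Conclusion

The safe stabilization theorem of [1] is vacuous as printed and false under both repairs considered here. Under transversality, a strict boundary condition and the stated regularity, correcting the Itô term and the gain restores almost sure safety up to explosion. Stabilization on sublevel sets follows under Assumption 2. Both conclusions, and the two separate theorems of [1], follow from the single inequality (2). Input constraints, and stabilization when the noise crosses the sliding surface, are not treated.
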